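# Trading Connectivity for Depth in Dilated Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Connecting the hidden layers of two dilated convolutional networks yields functions that neither network can match without growing wider. Existing analyses of this advantage hold depth fixed, although networks used in practice are free to add layers and repeat dilations. We ask how many layers an interconnection is worth. Our object is the mixed arithmetic network of Cohen, Tamari and Shashua, which has $r$ channels and a connection at layer $k$. A plain gated network with $j\le k/2$ extra layers, whose dilations are powers of two, needs width $r^{\Theta(2^{k/2-j})}$ to replicate it, and this suffices up to a factor of $2^{j+1}$. Each extra layer thus halves the exponent, and the connection is worth $k/2$ layers. Giving the competitor $o(k)$ unconnected branches does not change this to first order. Dilations that are not powers of two do change it: $2k/5+1$ extra layers then suffice, even though the target itself uses only powers of two. At that depth, they are exponentially more efficient than every power-of-two schedule.

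## 1 Introduction

An architecture is *expressively efficient* w.r.t. another if it can replicate the latter at little cost, while the converse requires super-linear growth in size. Such separations are known for several features of convolutional networks, including depth (Cohen et al., 2016), overlapping receptive fields (Sharir and Shashua, 2018) and connectivity (Cohen et al., 2018). Each of these results varies one feature. A designer would also like to know whether one feature can substitute for another, and at what rate.

Dilated convolutional networks offer a concrete setting for this question. Cohen et al. (2018) take a network with dilations $1,2,4,\ldots$, pair it with a network in which groups of $k$ dilations are reversed, and connect the two at layer $k$. For arithmetic circuits with $r$ channels, they show that matching the mixture by either network, or by their sum, requires $(r/2)^{2/(1+2^{1-k})}$ channels. Their competitors are described by mode trees, so each input reaches the output along a single path. This excludes a network with even one more layer than its input window requires. WaveNet (van den Oord et al., 2016), for instance, runs through its dilations several times.

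Once extra layers are allowed, connectivity is no longer indispensable: a network of twice the depth can run one branch and then the other. We determine what happens at intermediate depths.

This requires lower bounds against networks with overlapping receptive fields. Sharir and Shashua (2018) prove that overlaps produce high matricization ranks, which gives lower bounds against networks *without* overlaps. The closest results in our direction concern algebraic branching programs. Kayal et al. (2016) separate a sum of two read-once oblivious programs from a single one. Anderson et al. (2016) prove a width bound of $\exp(N/\kappa^{O(\kappa)})$ for oblivious programs that read each of $N$ variables $\kappa$ times, which becomes trivial before $\kappa$ reaches $\log N$. We exploit the arithmetic of dilations to handle networks that read an average input nearly $\sqrt N$ times.

Dilation schedules have also been compared numerically (Donier, 2019), and schedules such as $1,2,5$ have been proposed to avoid holes in the receptive field (Wang et al., 2018). We identify a different reason to depart from powers of two. It applies even when the receptive field has no holes.

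## 2 Summary of the Analysis and Contributions

In sec. 4 we recall the mixed network $\mathcal M$, of depth $L$. We then define its competitors, called *chains*, which have a single branch and depth $L+j$. A chain is *dyadic* if its dilations are powers of two, in any order and with any repetitions.

Sec. 5 gives a general method for turning two branches into a chain. The chain gathers the inputs of both branches and performs their multiplications $j$ layers late. The method applies whenever the subset sums of its dilations contain suitable translates of the subset sums of the branches' dilations.

Sec. 6 contains the main results. We show that $\mathcal M$ has full rank under a large family of matricizations, and that a chain of insufficient size has deficient rank under one of them. The matricization is chosen after seeing the chain's dilations.

Our contributions are as follows:

- We determine the depth–width trade-off for replicating $\mathcal M$ by a dyadic chain. The exponents in our upper and lower bounds agree up to a shift of two layers (theorem 8).
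- We show that $k/2-O(\sqrt{Kk})$ extra layers remain necessary for sums of $K$ dyadic chains (theorem 9). This attributes the cost to the interconnection itself.
- We construct a non-dyadic chain that needs only $2k/5+1$ extra layers (theorem 10). We also show that every choice of dilations needs at least $\log_2k-O(1)$ (theorem 12).

## 3 Preliminaries

For a list of integers, we denote the set of its subset sums by
$$\Sigma(d_1,\ldots,d_l):=\{0,d_1\}+\cdots+\{0,d_l\},\qquad \Sigma(\emptyset):=\{0\}.$$
*Digit $i$* of a non-negative integer is the coefficient of $2^i$ in its binary expansion.

Following Cohen and Shashua (2016), we study a function of several vectors through its *grid tensor*, the table of its values as each vector ranges over a finite set. A *matricization* splits the vectors into two groups and arranges this table as a matrix, with one group indexing rows and the other indexing columns.

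"Almost all" refers to Lebesgue measure. We use the standard fact that the zero set of a non-zero real polynomial has measure zero.

## 4 Mixed Networks and Chains

### 4.1 Mixed Architecture

Fix even integers $k\ge4$ and $r\ge8$, and a depth $L>k$. Put $N:=2^L$ and $M:=\lfloor r/4\rfloor$. A dilated convolutional arithmetic circuit with dilations $c_1,\ldots,c_L$ maps a sequence $\mathbf h^{(0)}[t]=\mathbf x[t]\in\mathbb R^r$, $t\in\mathbb Z$, through the layers
$$h^{(p)}[t]_\gamma=\big\langle\mathbf a^{p,\gamma,\mathrm I},\mathbf h^{(p-1)}[t-c_p]\big\rangle\cdot\big\langle\mathbf a^{p,\gamma,\mathrm{II}},\mathbf h^{(p-1)}[t]\big\rangle,\qquad\gamma=1,\ldots,r. \tag{1}$$
Weights are shared across time.

Let $\mathcal N$ be the network with $c_p=2^{p-1}$. Let $\bar{\mathcal N}$ be obtained by reversing the order of the first $k$ dilations, and possibly that of later groups $ik+1,\ldots,(i+1)k$. The *mixed network* $\mathcal M$ runs both networks and sums their outputs. After layer $k$, and possibly after other multiples of $k$, the networks exchange their first $r/2$ channels.

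Reversing every group gives the architecture analyzed by Cohen et al. (2018). We call $\mathcal M$ *simple* if only the first group is reversed and only layer $k$ is connected. Throughout, $o[t]$ denotes a fixed coordinate of the output of $\mathcal M$.

### 4.2 Chains and Receptive Fields

**Definition 1.** A *chain* of depth $D$ and width $R$, with *schedule* $d_1,\ldots,d_D\in\mathbb N$, computes $\mathbf g^{(0)}[t]=\mathbf x[t]$ and
$$g^{(l)}[t]_\gamma=\alpha^{l,\gamma}\big(\mathbf g^{(l-1)}[t-d_l],\mathbf g^{(l-1)}[t]\big)\cdot\beta^{l,\gamma}\big(\mathbf g^{(l-1)}[t-d_l],\mathbf g^{(l-1)}[t]\big),\qquad\gamma=1,\ldots,R, \tag{2}$$
where $\alpha^{l,\gamma}$ and $\beta^{l,\gamma}$ are affine functions. Its output is a linear function of $\mathbf g^{(D)}[t]$. A chain, or a sum of chains, *realizes* $\mathcal M$ with *delay* $\Delta\ge0$ if its output at time $t$ equals $o[t-\Delta]$ for every input sequence.

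Eq. 2 is the gated layer of WaveNet without its squashing functions, also known as a bilinear layer (Dauphin et al., 2017). It includes eq. 1, with or without biases. It can also copy a channel, so a lower bound at one depth applies to all smaller depths. All of our lower bounds allow arbitrary delay.

We index inputs by *offsets*, writing $\mathbf x_u:=\mathbf x[t-\Delta-u]$. The target $o[t-\Delta]$ then depends on offsets $0,\ldots,N-1$. The chain's output uses layer $l$ at the times $t-s$, for $s\in\Sigma(d_{l+1},\ldots,d_D)$. The activations at time $t-s$ depend only on the offsets in
$$s-\Delta+\Sigma(d_1,\ldots,d_l).$$
We call these sets the *fields* of layer $l$. There are at most $2^{D-l}$ of them, each of size at most $2^l$.

**Claim 2.** *Consider a chain of depth $D$ and width $R$. Let $1\le l\le D-2$ and $q:=2^{D-l}$. Let $X,Y$ be disjoint sets of offsets such that no field of layer $l$ meets both, and fix all inputs outside $X\cup Y$. Then the output is a sum of at most $(12R)^{q/2}$ products $\phi(\mathbf x_X)\psi(\mathbf x_Y)$.*

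**Proof.** The output is a polynomial of degree at most $q$ in at most $qR$ activations of layer $l$. Each activation is a function of $\mathbf x_X$ alone or of $\mathbf x_Y$ alone, and we divide the activations into two classes accordingly. Every monomial has degree at most $q/2$ in one of the classes. Collecting monomials by their factor from that class leaves at most
$$2\binom{qR+q/2}{q/2}\le2\,\big(e(2R+1)\big)^{q/2}\le(12R)^{q/2}$$
products, where we used $q\ge4$ and $3\sqrt2\,e<12$. ∎

Counting monomials is a standard way to bound separation rank. Levine et al. (2020), for example, use it for self-attention.

## 5 Serializing a Mixed Network

It is convenient to work with a slight generalization of $\mathcal M$. In a *two-branch network of cost $w\ge r$*, each branch computes $\mathbf z_0=\mathbf x$ and
$$\mathbf z_p[t]=B_p\big(\mathbf z_{p-1}[t-c_p],\mathbf z_{p-1}[t]\big),\qquad p=1,\ldots,L.$$
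Here $c_1,\ldots,c_L$ is an ordering of $1,2,\ldots,2^{L-1}$, and $B_p$ is a bilinear map given by a linear function of at most $w$ products of two linear forms. The branches may be connected at a layer $p$ if their first $p$ dilations form the same set. A connection applies a linear map to the pair of their values at each time $t$. The output is linear in their final values. In particular, $\mathcal M$ has cost $r$.

**Definition 3.** A schedule $d_1,\ldots,d_{L+j}$ *feeds* a branch if its layers can be divided into consecutive *stages*, with stage $s$ assigned a set $C_s$ and a shift $\delta_s\ge0$, such that:

- the sets $C_s$, which may be empty, partition $\{c_1,\ldots,c_L\}$;
- $\delta_s+\Sigma(C_s)$ is contained in the subset sums of the dilations of stage $s$;
- $c_p$ is assigned to a stage that ends no later than layer $p+j$ (its *deadline*).

When a schedule feeds two branches, a layer is *aligned* if it ends a stage for both, and the union of the sets and the sum of the shifts assigned so far are the same for both.

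**Claim 4.** *Suppose a schedule of length $L+j$ feeds both branches of a network of cost $w$. Suppose also that layer $p+j$ is aligned whenever $p=L$ or the branches are connected at $p$. Then a chain with this schedule and width $2^{j+1}w$ realizes the network, with delay equal to the total shift.*

**Proof** (sketch; see app. A.1). For each branch, layer $p+j$ of the chain holds $\mathbf z_p$ at no more than $2^j$ time points. The deadlines guarantee that the operands of each multiplication have already been gathered. Alignment guarantees that both branches are held at the same time points when they must be connected. ∎

## 6 Expressive Efficiency Analysis

We view the offsets $0,\ldots,N-1$ as a collection of square arrays. A *block* is obtained by fixing all digits except $0,\ldots,k-1$. A *row* is obtained by fixing all digits except $0,\ldots,k/2-1$, and a *column* by fixing all except $k/2,\ldots,k-1$. The first $k/2$ layers of $\mathcal N$ process rows, and those of $\bar{\mathcal N}$ process columns. Let $\mathbf e_0,\ldots,\mathbf e_M$ be the first $M+1$ standard basis vectors of $\mathbb R^r$.

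**Definition 5.** A *pairing* is a set of $n\ge1$ ordered pairs $(u,v)$ of distinct offsets, each pair lying within a block. In each block, either every pair lies in a row of its own, or every pair lies in a column of its own.

The *matrix* of a function w.r.t. a pairing is an $M^n\times M^n$ matricization. All unpaired inputs are set to $\mathbf e_0$, and the paired inputs range over $\mathbf e_1,\ldots,\mathbf e_M$. The first members of the pairs index one side of the matrix, and the second members index the other.

**Claim 6.** *For almost all weights, the matrix of $\mathcal M$ w.r.t. every pairing is invertible.*

**Proof** (sketch; see app. A.2). A single filter, shared across time, lets $\mathcal N$ test the equality of one pair in each row, and lets $\bar{\mathcal N}$ do the same in each column. The interconnection combines the two results block by block, before the blocks are multiplied. ∎

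Obtaining high rank from products of equality tests, and extending it to almost all weights, follows Cohen et al. (2016) and Sharir and Shashua (2018).

We call weights *generic* if they satisfy claim 6. Each lower bound below is proved by finding a pairing for which an undersized competitor has a singular matrix. There are finitely many pairings, and singularity is preserved under limits. The bounds therefore also exclude approximation to arbitrary accuracy.

### 6.1 Dyadic Schedules

Repeated dilations generate carries, so the fields of a dyadic chain need not be nodes of a mode tree. They nevertheless have gaps.

**Claim 7.** *Let $P$ be the set of subset sums of $l$ powers of two. Call a digit* missing *if it is zero in every element of $P$.*

1. *All but at most $l$ digits are missing.*
2. *If digit $a$ is missing, no two elements of $P$ differ by $2^a$ modulo $2^{a+1}$.*
3. *If digits $a<b$ are missing, no translate of $P$ meets both $X_{a,b}$ and $X_{a,b}+2^b$, where $X_{a,b}:=\{u\ge0:\text{digits }a,\ldots,b\text{ of }u\text{ are zero}\}$.*

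**Proof.** (1) Suppose the non-zero digits of all current sums lie in a set $S$, and add the dilation $2^a$. Let $b\ge a$ be the least digit outside $S$. Any carry stops at or before $b$, so the non-zero digits of the new sums lie in $S\cup\{b\}$. The statement follows by induction.

(2) Modulo $2^{a+1}$, all elements of $P$ lie in $[0,2^a)$.

(3) Modulo $2^{b+1}$, all elements of $P$ lie in $[0,2^b-2^a)$. Their differences are thus at distance less than $2^b-2^a$ from a multiple of $2^{b+1}$. A difference between elements of the two given sets is congruent to $2^b+\eta$ with $|\eta|<2^a$, so it is farther than that from every such multiple. ∎

**Theorem 8.** *Let $0\le j\le k/2$.*

- *For generic weights, every dyadic chain of depth $L+j$ that realizes $\mathcal M$ has width*
$$R\ \ge\ \tfrac1{12}\,\lfloor r/4\rfloor^{\,2^{k/2-j-1}}.$$
- *For all weights, some dyadic chain of depth $L+j$ realizes $\mathcal M$ without delay, and has width*
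$$R\ \le\ 2^{j+1}\,r^{\,2^{k/2-j+1}}.$$
*When $j=k/2$, width $2^{k/2+1}r$ suffices.*

**Proof** (the upper bound is only sketched here; see app. A.3). For the lower bound, consider layer $l=k-2$. By claim 7, $\Sigma(d_1,\ldots,d_l)$ has two missing digits $a<b<k$.

If $a<k/2$, let $X$ consist of the multiples of $2^{k/2}$ in $[0,N)$, and pair each $u\in X$ with $u+2^a$. This places one pair in every row. If $a\ge k/2$, let $X$ consist of the offsets in $[0,N)$ whose digits $k/2,\ldots,k-1$ are zero, and pair $u$ with $u+2^b$. This places one pair in every column.

In both cases there are $n=2^{L-k/2}$ pairs. By part 2 or part 3 of claim 7 respectively, no field of layer $l$ meets both $X$ and the set of second members. Claims 2 and 6 give
$$M^n\le(12R)^{q/2},\qquad q=2^{L+j-k+2}.$$
Since $2n/q=2^{k/2-j-1}$, the lower bound follows.

For the upper bound, we alternate between the two ends of each reversed group, using the schedule $1,2^{k-1},2,2^{k-2},\ldots$. A branch then receives up to $k/2$ dilations before it can use them. The lag absorbs $j$ of these, each doubling the width. The remaining $k/2-j$ are absorbed by tensor products, each squaring the width. ∎

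For example, take $k=8$ and $r=128$. A dyadic chain needs more than $9\cdot10^{10}$ channels at depth $L$, and more than $87{,}000$ at depth $L+1$. At depth $L+4$, it can do with $4096$.

### 6.2 Unconnected Branches

Theorem 8 deprives the competitor of both the connection and the second branch. To isolate the connection, we now allow a sum of chains. Without its interconnections, $\mathcal M$ would be a sum of two dyadic chains of depth $L$ and width $r$.

**Theorem 9.** *Let $1\le K\le2^{L-k}$ and $0\le j\le k/2-6\sqrt{Kk}$. Suppose $\mathcal M$, with generic weights, is realized by a sum of $K$ dyadic chains of depth $L+j$ and width $R$, each with its own schedule. Then*
$$R\ \ge\ \tfrac1{24}\,\lfloor r/4\rfloor^{\,2^{k/2-j-6\sqrt{Kk}}}.$$

**Proof** (sketch; see app. A.4). Each chain has two nearby missing digits. We devote different blocks to the gaps of different chains, which is possible because claim 6 lets every block choose between rows and columns. The resulting families of pairs are given geometrically increasing sizes. The rank that a chain loses on its own family then exceeds what it can recover from the others. ∎

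Thus, when $K=o(k)$, avoiding an exponential growth in width still takes $(1/2-o(1))k$ extra layers.

### 6.3 General Schedules

Since $\mathcal M$ only ever combines time points whose distance is a power of two, one might expect dyadic schedules to be optimal. They are not, because of the identity
$$\Sigma(d-e,\ d,\ d+e)=\{0,d,2d,3d\}\ \cup\ \big(\{d,2d\}+\{-e,0,e\}\big). \tag{3}$$
These three layers gather four points at spacing $d$ for one branch, and three points at spacing $e$ for the other. Dividing the layers between the branches would give two progressions whose lengths multiply to at most $8$. Here they multiply to $12$.

**Theorem 10.** *Let $\mathcal M$ be simple, with $k$ divisible by $10$. For all weights, $\mathcal M$ is realized by a chain of depth $L+2k/5+1$ and width $2^{2k/5+2}r$, with delay less than $2^k/3$. The schedule does not depend on the weights.*

**Proof** (sketch; see app. A.5). Two triples of the form in eq. 3 make a stage of six layers. This stage supplies $\bar{\mathcal N}$ with its next four dilations. It also supplies $\mathcal N$ with its next three, and with two that will be needed later. We use $k/10$ such stages, supply the remaining dilations one at a time, and apply claim 4. ∎

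Combining theorems 8 and 10 gives a separation in terms of the window length $N$.

**Corollary 11.** *Fix $r$. Let $\mathcal M$ be simple with generic weights, $k$ divisible by $10$, and $L=k+1$. Dyadic chains realize $\mathcal M$ with width polynomial in $N$ if and only if their depth is at least $1.5L-\log_2L-O(1)$. At depth $1.4k+2$, a non-dyadic chain realizes $\mathcal M$ with width $O(N^{2/5})$, whereas every dyadic chain needs width $\exp(\Omega(N^{1/10}))$.*

This raises the question of whether well-chosen dilations could remove the cost in depth altogether. The next theorem shows that no bounded number of extra layers suffices.

**Theorem 12.** *Let $0\le j\le\log_2(k/200)$. For generic weights, every chain of depth $L+j$ that realizes $\mathcal M$, whatever its schedule, has width*
$$R\ \ge\ \tfrac1{12}\,\lfloor r/4\rfloor^{\,2^{k/20}}.$$

**Proof** (sketch; see app. A.6). The set $P=\Sigma(d_1,\ldots,d_l)$ satisfies $|P+P|\le3^l$. For $l\approx0.6k$, its translates therefore cannot contain both a large part of a row and a large part of a column. This yields many pairs that no field contains. A random coloring of the fields then selects a pairing to which claim 2 applies. ∎

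The count of $3^l$ is familiar from codes for the binary adder channel (Kasami and Lin, 1976). The coloring step is borrowed from lower bounds for branching programs (Borodin et al., 1993; Beame et al., 2001).

## 7 Conclusion

We measured the value of connectivity in units of depth. Against networks whose dilations are powers of two, a connection at layer $k$ is worth $k/2$ layers, and each layer added along the way halves the exponent of the required width. Other dilations lower the cost to at most $2k/5+1$ layers, because a single layer can then serve two time scales.

We have not determined the optimal number of extra layers for general schedules. Our bounds place it between $\log_2k-O(1)$ and $2k/5+1$. The lower bound for sums applies only when the number of chains is small compared to $k$, and our inapproximability statements do not quantify the error. Finally, the analysis concerns multiplicative layers, and the corresponding trade-off for ReLU networks remains open.

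## Appendix A. Deferred Proofs

### A.1 Proof of Claim 4

Say that layer $l$ *holds* a time-dependent quantity if that quantity is a fixed linear function of $\mathbf g^{(l)}[t]$.

Consider one branch. Let $C^l$ and $\delta^l$ be the union of the sets and the sum of the shifts of all stages that have ended by layer $l$. Let $F^l$ list the dilations among $d_1,\ldots,d_l$ whose stage has not ended. Put $p(l):=\max\{l-j,0\}$ and
$$U_l:=\delta^l+\Sigma\big(C^l\setminus\{c_1,\ldots,c_{p(l)}\}\big)+\Sigma(F^l).$$
The deadlines imply $\{c_1,\ldots,c_{p(l)}\}\subseteq C^l$. Since $|\Sigma(C_s)|=2^{|C_s|}$, stage $s$ has at least $|C_s|$ layers. Hence $|C^l|+|F^l|\le l$, and $|U_l|\le2^{l-p(l)}\le2^j$.

We construct the chain so that layer $l$ holds $\mathbf z_{p(l)}[t-u]$ for every $u\in U_l$. This is true for $l=0$, where $U_0=\{0\}$. Suppose it is true for $l-1$. Then the linear forms of layer $l$ have access to $\mathbf z_{p(l-1)}[t-u]$ for all $u\in U_{l-1}+\{0,d_l\}$. This set contains
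$$V_l:=\delta^l+\Sigma\big(C^l\setminus\{c_1,\ldots,c_{p(l-1)}\}\big)+\Sigma(F^l).$$
Indeed, the two sets are equal if $l$ does not end a stage. If it does, the inclusion follows from the second condition of def. 3.

If $l\le j$, then $V_l=U_l$, and we copy the required inputs using $r|U_l|$ channels. If $l>j$, then $V_l=U_l+\{0,c_{p(l)}\}$. Both arguments of $B_{p(l)}$ are therefore available for every $u\in U_l$, and $w|U_l|$ channels suffice.

We do this for both branches, using at most $2^{j+1}w$ channels in total. If the branches are connected at $p$, alignment makes their sets $U_{p+j}$ equal. The connection is linear, so its results are held at no further cost. Finally, $U_{L+j}=\{\delta^{L+j}\}$ for both branches, and the chain's linear output gives the delayed output of the network. ∎

### A.2 Proof of Claim 6

The determinant of each matrix is a polynomial in the weights, and there are finitely many pairings. It thus suffices to exhibit one setting of weights for which all the determinants are non-zero.

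Identify the span of $\mathbf e_0,\ldots,\mathbf e_M$ with $\mathbb R\times\mathbb R^M$, and define
$$(\alpha,\mathbf a)\circ(\beta,\mathbf b):=\big(\alpha\beta+\langle\mathbf a,\mathbf b\rangle,\ \alpha\mathbf b+\beta\mathbf a\big).$$
This is the product of the spin factor Jordan algebra. The vector $\mathbf e_0$ is its unit, and $\mathbf e_a\circ\mathbf e_b=\delta_{ab}\,\mathbf e_0$ for $a,b\ge1$. The product is a linear function of $3M+1\le r$ scalar multiplications, and its first coordinate needs only $M+1\le r/2$ of them.

Let both networks apply $\circ$ in each of their first $k$ layers, absorbing the linear combinations into the following layer. At layer $k$ they compute only the products needed for the first coordinate. Denote this coordinate, as a function of a block, by $A$ for $\mathcal N$ and by $\bar A$ for $\bar{\mathcal N}$. Place the products for $A$ in channels that $\mathcal N$ keeps, and those for $\bar A$ in channels that $\bar{\mathcal N}$ sends. Layer $k+1$ of $\mathcal N$ then has access to $A+\lambda\bar A$ for any constant $\lambda$.

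Let the remaining layers of $\mathcal N$ multiply these scalars. Each writes its result to all channels, and the next reads it from a channel that is never exchanged. Set the remaining weights of $\bar{\mathcal N}$ to zero. The output is
$$\prod_{\text{blocks}}\big(A+\lambda\bar A\big).$$

Consider a block whose pairs lie in rows. After $k/2$ layers of $\mathcal N$, a row without a pair evaluates to $\mathbf e_0$, and a row with paired inputs $\mathbf e_a,\mathbf e_b$ evaluates to $\delta_{ab}\,\mathbf e_0$. The matrix of $A$ on this block is therefore the identity. Likewise, the matrix of $\bar A$ is the identity on a block whose pairs lie in columns.

Each block thus contributes $I+\lambda G$ or $G+\lambda I$ for some integer matrix $G$. A block without pairs contributes the scalar $1+\lambda$. The determinants of these matrices are non-zero integer polynomials in $\lambda$, so they do not vanish when $\lambda$ is transcendental. Up to reordering, the matrix of the pairing is the Kronecker product of the block matrices, and so it is invertible. ∎

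### A.3 Proof of the Upper Bound in Theorem 8

Outside the reversed groups, the schedule follows the common dilations of the two networks. Within a reversed group, label the dilations $0,\ldots,k-1$ in increasing order. Let
$$\omega:=(j,\ k-1-j,\ j+1,\ k-2-j,\ \ldots,\ k/2-1,\ k/2),$$
which is empty if $j=k/2$. We use the following orders:
$$\begin{aligned}
\text{schedule:}&\quad(0,\ k-1,\ 1,\ k-2,\ \ldots,\ j-1,\ k-j,\ \omega),\\
\text{new order for }\mathcal N\text{:}&\quad(0,\ldots,j-1,\ \omega,\ k-j,\ldots,k-1),\\
\text{new order for }\bar{\mathcal N}\text{:}&\quad(k-1,\ldots,k-j,\ \omega,\ j-1,\ldots,0).
\end{aligned}$$
After all $L$ dilations, append $j$ layers of dilation $1$.

*The schedule feeds the new orders.* Make every layer a stage with shift zero. Assign each of the first $L$ layers its own dilation, and assign the empty set to the rest. In either new order, a label at position $p\le j$ of its group is scheduled by position $2p$. A label of $\omega$ is scheduled exactly $j$ positions after its position in the new order. Each of the last $j$ labels has $p+j>k$. All deadlines are therefore met, and all layers are aligned.

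*The networks can be rewritten in the new orders.* Fix one network and one reversed group. Write $\mathbf h_m$ for the network's activations after $m$ layers of the group. For a prefix $S$ of the new order, let $m$ be the length of the longest prefix of the old order contained in $S$, and let $E$ be the set of remaining dilations in $S$.

We have $|E|\le k/2-j$. To see this, suppose first that $S$ ends inside $\omega$. Its labels from the first half of the old order then form a prefix of that order, and it has at most $k/2-j$ other labels. In all other cases $E$ is empty. Define
$$\mathbf z_S[t]:=\bigotimes_{u\in\Sigma(E)}\mathbf h_m[t-u],$$
a vector of dimension at most $\rho:=r^{2^{k/2-j}}$.

Let $S'=S\cup\{c\}$ be the next prefix, with corresponding $m'$ and $E'$. Then $E\cup\{c\}$ is the disjoint union of $E'$ and the old dilations at positions $m+1,\ldots,m'$. The vector $\mathbf z_S[t-c]\otimes\mathbf z_S[t]$ is the tensor product of the family
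$$\big\{\mathbf h_m[t-u]:u\in\Sigma(E\cup\{c\})\big\}.$$
By eq. 1, each factor of $\mathbf z_{S'}[t]$ is multilinear in a subfamily of these vectors, and the subfamilies partition the family. Hence $\mathbf z_{S'}[t]$ is a fixed linear function of $\mathbf z_S[t-c]\otimes\mathbf z_S[t]$, and can be computed from at most $\rho^2$ products.

At both ends of a group, $\mathbf z_S$ coincides with the original activation, so the interconnections are unaffected. We have thus rewritten $\mathcal M$ as a two-branch network of cost $\rho^2$, and claim 4 gives width $2^{j+1}\rho^2$ with no delay. If $j=k/2$, the new orders equal the old ones and the cost remains $r$. ∎

### A.4 Proof of Theorem 9

Put $c:=\lceil\sqrt{Kk}\rceil$ and $l:=k-c-1$. The hypotheses imply $K\le k/144$, and so $l\ge1$. By claim 7, the subset sums of the first $l$ dilations of each chain have at least $c+1$ missing digits below $k$. For each chain, choose two of them, $a<b$, with $b-a\le k/c$.

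Let $Z$ be the union of the $K$ intervals $\{a,\ldots,b\}$. Then $|Z|\le\sqrt{Kk}+K$, so
$$|Z|+2K+c\ \le\ 2\sqrt{Kk}+3K+1\ \le\ 6\sqrt{Kk}. \tag{4}$$
In particular, $n_0:=2^{L-k/2-|Z|-2K}$ is a positive integer.

*The pairing.* Let $b_1<\cdots<b_{K'}$ be the distinct values taken by $b$. Reserve $\lfloor2^{L-k}/K\rfloor\ge2^{L-k}/(2K)$ separate blocks for each of them. In the blocks reserved for $b_i$, consider the pairs $(u,u+2^{b_i})$ where $u$ has zero digits

- in $Z\cup\{0,\ldots,k/2-1\}$, if $b_i<k/2$;
- in $Z\cup\{k/2,\ldots,k-1\}$, otherwise.

These pairs lie in distinct rows in the first case, and in distinct columns in the second. Their number is at least $2^{L-k/2-|Z|}/(2K)\ge2^{K-1}n_0$. Keep $n_i:=2^{i-1}n_0$ of them, and call these *family $i$*. Together the families form a pairing of size $n:=\sum_{i=1}^{K'}n_i$.

*The rank of one chain.* Consider a chain whose chosen digits are $a$ and $b=b_i$. Let $n_<$ and $n_>$ be the numbers of pairs in the families before and after $i$. Note that $n_<=n_i-n_0$.

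Fix both members of every pair in the earlier families. This divides the chain's matrix into $M^{2n_<}$ submatrices. Among the inputs that remain free, the second members of family $i$ lie in $X_{a,b}+2^b$. The first members of family $i$ lie in $X_{a,b}$. So do both members of every later pair, because they differ only in a digit above $b$.

By claims 7 and 2, each submatrix is a sum of at most $(12R)^{q/2}$ products, where $q=2^{L+j-k+c+1}$. In each product, one factor depends only on the second members of family $i$. The other factor is a matrix with $M^{n_>}$ columns. The product is thus a Kronecker product of that matrix with a row vector, and has rank at most $M^{n_>}$. It follows that the chain's matrix has rank at most
$$(12R)^{q/2}M^{2n_<+n_>}=(12R)^{q/2}M^{n-n_0}.$$

*Summing over chains.* By claim 6, the sum of the $K$ matrices has rank $M^n$. Hence $K(12R)^{q/2}\ge M^{n_0}$. Since $K\le q/2\le2^{q/2}$, we obtain $24R\ge M^{2n_0/q}$. Finally, $2n_0/q=2^{k/2-j-|Z|-2K-c}$, and eq. 4 completes the proof. ∎

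### A.5 Proof of Theorem 10

Write $k=10m$ and $j=4m+1$. In this proof we refer to the dilation $2^i$ as digit $i$. For $i<k$, the deadline of digit $i$ is layer $i+4m+2$ in $\mathcal N$, and layer $14m+1-i$ in $\bar{\mathcal N}$.

*Layers $1,\ldots,6m$.* For $s=1,\ldots,m$, put $e:=2^{3s-3}$ and $d:=2^{k-4s}$, so that $d>e$. Stage $s$ consists of the six dilations
$$d-e,\quad d,\quad d+e,\quad4d-3e,\quad4d,\quad4d+3e.$$
Applying eq. 3 to each triple, we see that the subset sums of the stage contain
$$\{0,d,2d,3d\}+\{0,4d,8d,12d\}=\Sigma(d,2d,4d,8d),$$
and also contain
$$\{d,2d\}+\{4d,8d\}+e\cdot\{-4,\ldots,4\}\ \supseteq\ (5d-4e)+\Sigma(e,2e,4e,d,4d).$$
For $\bar{\mathcal N}$, assign the set $\{d,2d,4d,8d\}$ with shift zero. For $\mathcal N$, assign $\{e,2e,4e,d,4d\}$ with shift $5d-4e$.

The stage ends at layer $6s$. The earliest deadlines among its digits are $4m+4s-2$ in $\bar{\mathcal N}$ and $4m+3s-1$ in $\mathcal N$. Both are at least $6s$.

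After these stages, $\bar{\mathcal N}$ has received the digits in $[6m,10m)$. The network $\mathcal N$ has received those in $[0,3m)$, together with the even digits in $[6m,10m)$. Denote its total shift by $\Delta$. Then $0<\Delta<5\cdot2^k\sum_{s\ge1}16^{-s}=2^k/3$.

*Layers $6m+1,\ldots,14m$.* Each of these layers is a stage with shift zero. Its digit is assigned to the networks listed below, and a network that is not listed is assigned the empty set.

| Layers | Digits, in order | Assigned to |
|---|---|---|
| $6m+1,\ldots,7m$ | $6m-1,\ 6m-2,\ \ldots,\ 5m$ | both |
| $7m+1,\ldots,9m$ | $3m,\ 3m+1,\ \ldots,\ 5m-1$ | both |
| $9m+1,\ldots,11m$ | $6m+1,\ 6m+3,\ \ldots,\ 10m-1$ | $\mathcal N$ |
| $11m+1,\ldots,14m$ | $3m-1,\ 3m-2,\ \ldots,\ 0$ | $\bar{\mathcal N}$ |

We check the deadlines line by line.

1. In the first line, all deadlines exceed $8m$.
2. In the second, digit $i$ arrives at layer $i+4m+1$. This meets its deadline in $\mathcal N$, and its deadline in $\bar{\mathcal N}$ exceeds $9m$.
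3. In the third, the $y$'th digit arrives at layer $9m+y$, and its deadline is $10m+2y+1$.
4. In the fourth, digit $i$ arrives at layer $14m-i$, one layer before its deadline.

Each network has now received every digit below $k$ exactly once.

*Remaining layers.* Layer $14m+1=k+j$ has dilation $\Delta$, and is assigned the empty set for both networks. Its shift is $0$ for $\mathcal N$ and $\Delta$ for $\bar{\mathcal N}$, which makes it aligned. For $i=k,\ldots,L-1$, layer $i+1+j$ has dilation $2^i$, assigned to both networks with shift zero. These digits meet their deadlines, and layer $L+j$ is aligned.

Claim 4, with $w=r$, gives width $2^{4m+2}r$ and delay $\Delta$. ∎

### A.6 Proof of Theorem 12

The hypothesis implies $k\ge200$. Put $l:=\lfloor0.6k\rfloor$, $P:=\Sigma(d_1,\ldots,d_l)$, $s:=2^{k/2}$ and $\mu:=2^{j+2}\le k/50$.

Suppose $X$ lies in a row and in a translate of $P$, while $Y$ lies in a column and in a translate of $P$. Differences within $X$ are smaller than $s$ in absolute value, and differences within $Y$ are multiples of $s$. The sums $u+v$, for $u\in X$ and $v\in Y$, are therefore distinct. They lie in a translate of $P+P$, so
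$$|X|\,|Y|\le|P+P|\le3^l.$$
Consequently, either every row or every column meets each translate of $P$ in at most $3^{l/2}\le2^{0.476k}$ points. Choose a kind for which this holds, and call its $N/s$ members *lines*.

The fields of layer $l$ have total size at most $2^jN$. Call an offset *light* if it lies in at most $\mu$ fields. At most $N/4$ offsets are not light, so at least half of the lines contain $s/2$ or more light offsets.

In each such line, choose a light offset $u$. Since $k\ge200$, the fields containing $u$ cover at most
$$\mu\,2^{0.476k}\le\frac k{50}\,2^{-0.024k}\,s\le\frac s4$$
points of the line. We can therefore choose a light offset $v\ne u$ in the same line that shares no field with $u$.

Color the fields red or blue, independently and uniformly at random. Keep the pair $(u,v)$ if all fields containing $u$ are red and all fields containing $v$ are blue. Each pair is kept with probability at least $2^{-2\mu}$. Some coloring thus keeps
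$$n\ \ge\ 2^{L-k/2-1-2\mu}$$
pairs. They form a pairing, and no field contains both a first member and a second member.

Claims 2 and 6 give $12R\ge M^{2n/q}$, where $q=2^{L+j-l}$. Using $1+j\le2^j\le k/200$, we conclude that
$$\log_2\frac{2n}q\ \ge\ l-\frac k2-j-2\mu\ \ge\ \frac k{10}-9\cdot2^j\ \ge\ \frac k{20}.\qquad∎$$
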